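# Sharp KL Guarantees for Loss Minimization in Offline Preference-based RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods such as DPO and IPO align a language model by minimizing a loss on a fixed set of comparisons. Agarwal, Dann and Marinov (2025) bound the KL divergence from a benchmark policy to any policy with excess loss $\epsilon$. Their bound decays as $\sqrt\epsilon$ and contains a factor $e^{\mathfrak R}$, where the range $\mathfrak R$ of the log-probabilities grows with the response length $H$. We prove a bound for the same methods that is linear in $\epsilon$. Under the original assumptions, its multiplier is of order $e^{\mathfrak R/4}/\mathfrak R$, which is optimal. More generally, we replace $\mathfrak R$ in the exponent by two token-level quantities, leaving only a linear dependence on $\mathfrak R$. This multiplier is optimal up to logarithmic factors. For policies with summable memory, the multiplier does not depend on the length at all. For policies with a finite context window, we also remove the coverage and curvature assumptions, and show that unmodified DPO attains the minimax rate $H^{3/2}\log|\Pi|/n$.

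## 1 Introduction

Offline methods for learning from human preferences fit a policy directly to labeled pairs of responses. DPO (Rafailov et al., 2023), IPO (Azar et al., 2024) and their variants differ mainly in a loss function, a base policy and a policy class. Agarwal, Dann and Marinov (2025), henceforth ADM, analyze this family as a whole. Their Theorem 3.6 states that a policy $\pi$ with excess loss at most $\epsilon$ satisfies

$$
\mathrm{KL}(\pi^\star\|\pi)\le \sqrt{\frac{\epsilon}{c}}+\sqrt{\frac{C\epsilon}{c}}+\frac{e^{\mathfrak R}}{2}\cdot\frac{C\epsilon}{c}. \tag{1}
$$

Here $\pi^\star$ is the benchmark policy, $c$ is the curvature of the loss, $C$ is a coverage coefficient, and all log-probabilities are at most $\mathfrak R/4$ in magnitude.

For language models, the last factor is prohibitive. If every string of $H$ tokens from an alphabet $\mathcal A$ is possible, then $e^{\mathfrak R}\ge|\mathcal A|^{4H}$. Later work has obtained faster rates in the sample size, either with range-dependent constants (Yun et al., 2025) or by adding pessimism to the algorithm (Zhao et al., 2025).

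We keep the algorithms unchanged and determine what converting loss into KL divergence costs. The loss only controls how much $\log(\pi/\pi^\star)$ fluctuates. A bad policy can have small loss if it moves mass to unlikely responses while keeping this log-ratio nearly constant on typical ones. For an autoregressive policy, this requires the end of a response to cancel the fluctuations of its beginning. Our bound is exponential only in the size of a single step and in the amount that can be canceled. We make the following contributions.

1. We strengthen (1) to a bound that is linear in $\epsilon$, under weaker hypotheses (Theorem 1).
2. We obtain a multiplier independent of $H$ and $\mathfrak R$ for policies with summable memory (Theorem 2).
3. We give a guarantee for DPO with finite-window policies that assumes neither coverage nor curvature (Theorem 3).
4. We prove lower bounds that match Theorem 1 up to logarithms, and the rate of Theorem 3 up to constants (Theorem 4).

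| Setting | Order of the KL bound | Optimality |
|---|---|---|
| Assumptions of ADM | $\frac{e^{\mathfrak R/4}}{1+\mathfrak R}\cdot\frac{C\epsilon}{c}$ | up to a constant |
| $(B,\Lambda,\alpha)$-recoverable policies | $\frac{e^{B+\Lambda}+BH}{\alpha}\cdot\frac{C\epsilon}{c}$ | up to logarithms |
| Policies with memory $b$ | $e^{O(1+B+b)}\cdot\frac{C\epsilon}{c}$ | exponent not optimized |
| DPO, finite window | $H^{3/2}\log\lvert\Pi\rvert/n$ | minimax in $H,\lvert\Pi\rvert,n$ |

*Table 1: Summary of results. The parameters are defined in Section 3.*

## 2 Problem Setup

**Preference-based learning.** A sample consists of a prompt $x$, two independent responses $y,y'\sim D(\cdot|x)$, and a label $\omega\in\{-1,1\}$. Given a base policy $\mu$ and a loss $\ell$, define

$$
\omega^\pi(x,y,y')=\log\frac{\pi(y|x)}{\mu(y|x)}-\log\frac{\pi(y'|x)}{\mu(y'|x)},\qquad L(\pi)=\mathbb E\,\ell(\omega\,\omega^\pi).
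$$

The learner minimizes the empirical version of $L$ on $n$ independent samples over a class $\Pi$. DPO uses $\ell(z)=-\log\sigma(\beta z)$, where $\sigma$ is the logistic function. IPO uses $\ell(z)=(\beta z-1)^2$. The benchmark $\pi^\star\in\Pi$ minimizes $L$, and $\pi\in\Pi$ is an *$\epsilon$-minimizer* if $L(\pi)-L(\pi^\star)\le\epsilon$.

**Choice of policy class.** Responses are strings of $H$ tokens from a finite alphabet, with shorter responses padded. The policies in $\Pi$ have a common support, which contains that of $D$. We only consider prefixes of responses in this support. Suppressing the prompt, we write $\pi(w|s)$ for the probability that prefix $s$ is continued by the string $w$. We set

$$
\Delta_\pi(y)=\log\frac{\pi(y)}{\pi^\star(y)},\qquad \Delta_\pi(w|s)=\log\frac{\pi(w|s)}{\pi^\star(w|s)},\qquad M=\sup_{\pi,x,y}|\Delta_\pi(y)|.
$$

The boundedness assumption of ADM gives $M\le\mathfrak R/4$. Working with strings loses no generality, since a whole response can be treated as one token.

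## 3 Analysis Framework and Main Results

### 3.1 Analysis Framework

**Performance criterion.** As in (1), we measure $\mathrm{KL}(\pi^\star\|\pi):=\mathbb E_x\,\mathrm{KL}(\pi^\star(\cdot|x)\|\pi(\cdot|x))$.

**Modeling assumptions.** For a policy $P$, let $V_P(\pi)=\mathbb E_x\mathrm{Var}_{y\sim P(\cdot|x)}\Delta_\pi(y)$.

**Assumption 1 (Growth).** For all $\pi\in\Pi$, $L(\pi)-L(\pi^\star)\ge c\,V_D(\pi)$.

This follows from the assumptions of ADM. Their curvature condition bounds the excess loss below by a first-order term plus $\frac c2\mathbb E(\omega^\pi-\omega^{\pi^\star})^2=cV_D(\pi)$. Their realizability condition makes the first-order term nonnegative.

**Assumption 2 (Coverage).** For all $\pi\in\Pi$, $V_{\pi^\star}(\pi)\le C\,V_D(\pi)$.

ADM assume this inequality with $\Delta_\pi$ centered at its mean under $D$ on both sides. That can only increase the left side, so Assumption 2 is weaker. Kim et al. (2026) use this variance form for log-linear policies.

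When $w\sim\pi^\star(\cdot|s)$ completes the response, we call $\Delta_\pi(w|s)$ the *remainder* from $s$.

**Assumption 3 ($(B,\Lambda,\alpha)$-recoverability).** For every prompt and every $\pi\in\Pi$:

1. $|\Delta_\pi(a|s)|\le B$ for every prefix $s$ and next token $a$.
2. For any two prefixes of equal length, their remainders can be coupled so that they differ by at most $\Lambda$ with probability at least $\alpha>0$.

The first condition gives $M\le BH$. The second limits how precisely a continuation can compensate for its prefix. Here are three examples.

- **The setting of ADM.** Treat each response as one token. Then Assumption 3 holds with parameters $(\mathfrak R/4,0,1)$, so it places no new restriction on their setting.
- **Summable memory.** Say that a policy $\pi$ with full support has *memory $b$* if there are $b_0,b_1,\ldots\ge0$ with $\sum_jb_j\le b$ such that $|\log\pi(a|s)-\log\pi(a|s')|\le b_j$ whenever $s,s'$ have equal length and agree in their last $j$ tokens. Summing over tokens gives
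$$|\log\pi(w|s)-\log\pi(w|s')|\le b \tag{2}$$
for all $w$ and all $s,s'$ of equal length. If every policy in $\Pi$ has memory $b$, two continuations can be coupled to coincide with probability $e^{-b}$. So we may take $\Lambda=2b$ and $\alpha=e^{-b}$.
- **Resets.** Suppose that for each $h$ there is a set $\mathcal Z_h$ of prefixes of length $h$ on which $\pi(\cdot|s)$ does not depend on $s$, for each $\pi\in\Pi$. Suppose also that from any prefix of length $h$, $\pi^\star$ lands in $\mathcal Z_{\min(h+j,H)}$ with probability at least $\alpha$. Coupling the landings and sharing all later tokens gives $\Lambda=2jB$. Between resets, the policies may depend on the past arbitrarily.

### 3.2 Main Results

**Theorem 1.** *Under Assumptions 1–3, every $\epsilon$-minimizer $\pi$ satisfies*

$$
\mathrm{KL}(\pi^\star\|\pi)\le\kappa\cdot\frac{C\epsilon}{c},\qquad\kappa=\frac1\alpha\max\left\{\frac{185\,e^{B+\Lambda}}{1+B},\ 8M\right\}.
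$$

*In particular, under the assumptions of ADM alone, the bound holds with $\kappa=185\,e^{\mathfrak R/4}/(1+\mathfrak R/4)$.*

The term linear in $M$ cannot be dropped in general. Summable memory removes it.

**Theorem 2.** *Suppose that Assumptions 1 and 2 and the first condition of Assumption 3 hold, and that every policy in $\Pi$ has memory $b$. Then every $\epsilon$-minimizer satisfies*

$$
\mathrm{KL}(\pi^\star\|\pi)\le185\,(B+18b+5)\,e^{B+14b}\cdot\frac{C\epsilon}{c}.
$$

The constants $C$ and $1/c$ might still be exponential in $H$. We next rule this out for finite context windows. For each prompt, fix a product distribution $\nu=\nu_1\otimes\dots\otimes\nu_H$ with full support. A policy is *$b$-regular* if it is a Markov chain whose kernels, including the initial law, satisfy

$$e^{-b}\nu_h(a)\le P_h(a|y_{h-1})\le e^b\nu_h(a).$$

A model with a window of $k$ tokens and token-level bound $b$ becomes $kb$-regular when tokens are grouped in blocks of $k$.

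**Theorem 3.** *Suppose that $D$, $\mu$ and all policies in $\Pi$ are $b$-regular.*

*(a) Assumption 2 holds with $C=6e^{7b}$.*

*(b) Suppose that $\mathbb P(\omega=1|x,y,y')=\sigma(\beta\omega^{\pi^\star})$ and that $\ell$ is the DPO loss. There is a constant $K$, depending only on $b$ and $\beta$, such that every $\epsilon$-minimizer satisfies $\mathrm{KL}(\pi^\star\|\pi)\le KH^{3/2}\epsilon$. If $\Pi$ is finite, then with probability at least $1-\delta$ the empirical minimizer satisfies*

$$
\mathrm{KL}(\pi^\star\|\widehat\pi)\le K\,\frac{H^{3/2}\log(|\Pi|/\delta)}{n}.
$$

Parts (a) and (b) of the next theorem concern $\epsilon$-minimizers. Parts (c) and (d) apply to every learner, including those that output policies outside $\Pi$.

**Theorem 4.** *There is an absolute constant $K$ for which the following hold.*

*(a) For each $\mathfrak R\ge4$, some instance satisfying the assumptions of ADM has an $\epsilon$-minimizer, with $\epsilon>0$, such that $\mathrm{KL}(\pi^\star\|\pi)\ge\frac{e^{\mathfrak R/4}}{4\mathfrak R}\cdot\frac{C\epsilon}{c}$.*

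*(b) Let $B,\Lambda\ge1$, $\alpha\le1/4$ and $\kappa_0=(e^{B+\Lambda}+BH)/\alpha$, and suppose $H\ge K\log^2\kappa_0$. Some instance satisfying Assumptions 1–3 has an $\epsilon$-minimizer, with $\epsilon>0$, such that $\mathrm{KL}(\pi^\star\|\pi)\ge\frac{\kappa_0}{K\log^6\kappa_0}\cdot\frac{C\epsilon}{c}$.*

*(c) Let $m\ge1$ be an integer and $H\ge20m$. There is a class of two policies such that, with either as the benchmark, Assumptions 1–3 hold with $c=1/(2m^2)$, $C=1$ and $(B,\Lambda,\alpha)=(1,4m,1)$. Any learner given $n\le e^m/8$ samples has expected KL error at least $1/52$ for one of the two benchmarks.*

*(d) Let $d\ge1$ be an integer and $n\ge dH^{3/2}$. In the setting of Theorem 3(b) with $b=4$, there is a class of $2^d$ policies on which any learner has worst-case expected KL error $\Omega_\beta(dH^{3/2}/n)$.*

**Remark 1 (Choice of loss function).** ADM favor the squared loss because the curvature of the logistic loss can be exponentially small in $\mathfrak R$. For regular policies we can quantify the difference. By Theorems 2 and 3(a), a loss satisfying Assumption 1 gives KL error $O_b(\epsilon/c)$. The logistic loss costs a factor $H^{3/2}$. By Theorem 4(d), every learner pays this factor when the labels follow the Bradley–Terry model.

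**Remark 2 (Choice of base policy).** The multiplier $\kappa$ involves only ratios between policies in $\Pi$. It does not depend on the vocabulary size or on how small the probabilities of $\mu$ are.

**Remark 3 (Effect of constraints).** Keeping every next-token probability within a factor $e^{B/2}$ of a reference model gives the first condition of Assumption 3. Theorem 4(c) with $m=\lfloor H/20\rfloor$ shows that this constraint alone leaves an exponential dependence on $H$. That lower bound uses Assumption 2. We make no such claim about arbitrary learners under the stronger coverage condition of ADM.

**Remark 4 (Connections with prior results).** The closest improvement of (1) is due to Yun et al. (2025). They prove a $1/n$ rate in the same divergence for Bradley–Terry objectives, with constants that depend on the range and are left implicit. The fast rate itself is therefore known. What is new here is the optimal range dependence and its replacement by token-level quantities.

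Song et al. (2024) show that DPO and IPO can fail under partial coverage. Huang et al. (2024) and Zhao et al. (2025) obtain single-policy guarantees for value by modifying the algorithm. Kim et al. (2026) give offline lower bounds for log-linear policies and analyze on-policy sampling.

Jia et al. (2025) reduce trajectory coverage to state-action coverage without any mixing condition. Their bounds for preference data are exponential in the range of the total reward, which is of order $H$ in Theorem 3. Ren and Xie (2026) treat preferences with total rewards in $[0,1]$.

We borrow the word recoverability from imitation learning, where it names a different, one-step condition (Ross et al., 2011; Foster et al., 2024).

## 4 Analysis

Assumptions 1 and 2 give $V_{\pi^\star}(\pi)\le C\epsilon/c$. It therefore suffices to bound the KL divergence by a multiple of the variance for each prompt. We stop the running log-likelihood ratio when it first rises well above its median. Recoverability shows that such a rise is visible in the final variance. Because the ratio is stopped before it becomes large, $\pi$ can place only a limited amount of mass on these events.

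Fix a prompt, and write $p=\pi^\star(\cdot|x)$ and $q=\pi(\cdot|x)$. Let

$$
S_h=\log\frac{q(y_{\le h})}{p(y_{\le h})},\qquad S=S_H,\qquad k=\mathrm{KL}(p\|q)=-\mathbb ES,\qquad v=\mathrm{Var}(S).
$$

Probabilities and expectations are under $p$ unless stated otherwise.

### 4.1 Recoverable policies

The first step of the next proof follows the classical maximal inequalities of Ottaviani and Hoffmann-Jørgensen (1974), with a coupling in place of independence. The slack $\lambda$ is needed only for Theorem 2.

**Lemma 5.** *Let Assumption 3 hold. Let $z\in\mathbb R$ and $\lambda\ge0$, and suppose that $\rho:=\mathbb E(|S-z|-\lambda)_+^2\le\alpha/8$. Then there is a set $G$ of responses on which $S\le z+\Lambda+3\lambda+3$, and*

$$
-\log q(G)\le\frac{174\,e^{B+\Lambda+2\lambda}}{(1+B)\alpha}\,\rho.
$$

*Proof.* Let $m_h$ be the smallest median of $S_h$. Since $|S_h-S_{h-1}|\le B$, we have $|m_h-m_{h-1}|\le B$. Put $A=\Lambda+2\lambda+1$ and $X_h=S_h-m_h-A$. Let $\tau$ be the first $h$ with $X_h>1$, and let $\tau=\infty$ if there is none. Note that $\tau\ge1$. We take $G=\{\tau=\infty\}$.

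By Markov's inequality, $\mathbb P(|S-z|>\lambda+1)\le\rho$. Hence $m_H\le z+\lambda+1$. On $G$ this gives $S\le m_H+A+1\le z+\Lambda+3\lambda+3$.

*Step 1: stopping is rare under $p$.* Fix $h$. Since $\mathbb P(S_h\le m_h)\ge1/2$, some prefix $s'$ of length $h$ satisfies

$$S_h(s')\le m_h\qquad\text{and}\qquad\mathbb P(S<z-\lambda-1\mid s')\le2\rho.$$

The remainder from $s'$ is thus at least $z-\lambda-1-m_h$ with probability at least $1-2\rho$. By the coupling, the remainder from any prefix of length $h$ is at least $z-\lambda-1-m_h-\Lambda$ with probability at least $\alpha-2\rho\ge\alpha/2$. On that event, $S-z-\lambda\ge X_h$. Therefore

$$
\mathbb E\big[(|S-z|-\lambda)_+^2\mid y_{\le h}\big]\ge\tfrac\alpha2(X_h)_+^2 .
$$

Multiplying by $\mathbf 1\{\tau=h\}$, taking expectations and summing over $h$ gives

$$
\mathbb P(\tau\le H)\le\mathbb E[X_\tau^2;\tau\le H]\le2\rho/\alpha\le1/4. \tag{3}
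$$

*Step 2: the mass that $q$ loses in one step.* Let $Q_h=q(\tau>h)$, so that $Q_0=1$ and $Q_H=q(G)$. By (3),

$$
Q_h=\mathbb E[e^{S_h};\tau>h]\ge e^{m_h}\,\mathbb P(S_h\ge m_h,\ \tau>h)\ge e^{m_h}/4.
$$

Let $\bar m=\max(m_{h-1},m_h)$. Since $Q_{h-1}\ge Q_h$, we get $Q_{h-1}\ge e^{\bar m}/4$ and $Q_h\ge e^{\bar m-B}/4$.

On $\{\tau=h\}$ we have both $S_h=m_h+A+X_h$ and $S_h\le S_{h-1}+B\le m_{h-1}+A+1+B$. Hence $S_h\le\bar m+A+\min(X_h,1+B)$, and

$$
Q_{h-1}-Q_h=\mathbb E[e^{S_h};\tau=h]\le\frac{e^{\bar m}}4\,t_h,\qquad t_h:=4e^A\,\mathbb E\big[e^{\min(X_h,1+B)};\tau=h\big].
$$

It follows that $Q_h/Q_{h-1}\ge1-t_h$ and $Q_{h-1}/Q_h\le1+e^Bt_h$. If $t_h\le1/2$, the first inequality gives $\log(Q_{h-1}/Q_h)\le2t_h$. If $t_h>1/2$, the second gives $\log(Q_{h-1}/Q_h)\le B+t_h\le(2B+1)t_h$. Summing over $h$,

$$
-\log q(G)\le2(1+B)\sum_ht_h. \tag{4}
$$

*Step 3: bounding the sum.* For all $t\ge1$,

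$$e^{\min(t,1+B)}\le\frac{4e^B}{(1+B)^2}\,t^2.$$

This is immediate for $t\ge1+B$. On $[1,1+B]$ the function $e^t/t^2$ is log-convex, so it suffices to check the endpoints. At $t=1$ we use $e^B/(1+B)^2\ge e/4$.

Together with (3), this gives $\sum_ht_h\le32e^{A+B}\rho/((1+B)^2\alpha)$. Substituting in (4) and using $64e<174$ completes the proof. ∎

**Lemma 6.** *Under Assumption 3, if $v\le\alpha/8$ then $k\le\frac{185\,e^{B+\Lambda}}{(1+B)\alpha}\,v$.*

*Proof.* Apply Lemma 5 with $z=-k$ and $\lambda=0$, so that $\rho=v$. Let $Z=S+k$, which has mean zero. On $G$ we have $Z\le\Lambda+3$, and hence $e^Z\le1+Z+\frac12e^{\Lambda+3}Z^2$. The right side is nonnegative for every real $Z$, so

$$
e^kq(G)=\mathbb E[e^Z;G]\le1+\tfrac12e^{\Lambda+3}v.
$$

Taking logarithms gives $k\le-\log q(G)+11e^\Lambda v$. The claim follows because $e^B\ge1+B$ and $\alpha\le1$. ∎

**Proof of Theorem 1.** If $v>\alpha/8$, then $k\le M\le8Mv/\alpha$. With Lemma 6, this shows that $k\le\kappa v$ for every prompt. Averaging over prompts gives $\mathrm{KL}(\pi^\star\|\pi)\le\kappa V_{\pi^\star}(\pi)\le\kappa C\epsilon/c$.

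For the last claim, take $H=1$ and parameters $(\mathfrak R/4,0,1)$. Then $M\le B$, and $8B\le185e^B/(1+B)$. ∎

### 4.2 Policies with summable memory

To treat large variances without paying $M$, we cut the response into blocks that each carry a bounded amount of KL divergence. We then show that each block adds a fixed amount to the variance. The blocks are decoupled using the random-memory representation of Kalikow (1990); see also Comets et al. (2002).

**Lemma 7.** *If $p$ and $q$ have memory $b$ and $|S_h-S_{h-1}|\le B$ for all $h$, then $k\le185(B+18b+5)e^{B+14b}\,v$.*

*Proof.* The pair is $(B,2b,e^{-b})$-recoverable. By Lemma 6 we may assume that $v>e^{-b}/8$. Set $T=18b+5$ and $\rho_0=e^{-B-11b}/174$.

*Step 1: blocks.* For an interval of positions $I=(t,u]$, let $k(I)$ be the maximum of $\mathrm{KL}(p(y_I|s)\|q(y_I|s))$ over prefixes $s$ of length $t$. Let $s_I$ attain this maximum, and put $p_I=p(y_I|s_I)$, $q_I=q(y_I|s_I)$ and $S_I=\log(q_I/p_I)$.

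Starting from the left, repeatedly cut off the shortest interval with $k(I)>T$. This produces $N\ge0$ *full* blocks, and possibly a last block with $k(I)\le T$. Adding a position raises $k(I)$ by at most $B$, so the chain rule gives

$$
k\le(N+1)(T+B). \tag{5}
$$

*Step 2: each full block fluctuates.* We claim that every full block satisfies

$$
\mathbb E_{p_I}(|S_I-z|-4b)_+^2>\rho_0\quad\text{for all }z. \tag{6}
$$

Suppose this fails for some $z$. The pair $(p_I,q_I)$ is also $(B,2b,e^{-b})$-recoverable. Lemma 5 with $\lambda=4b$ gives a set $G$ with $e^{-1}\le q_I(G)\le e^{z+14b+3}$, so $-z\le14b+4$. Then $k(I)=-\mathbb E_{p_I}S_I\le-z+4b+\sqrt{\rho_0}\le T$, a contradiction.

*Step 3: decoupling.* For $0\le j<h$, let $p_h^{(j)}(y)$ be the minimum of $p(y_h|s)$ over prefixes $s$ of length $h-1$ that agree with $y_{<h}$ in their last $j$ tokens. Put $p_h^{(-1)}=0$. These quantities are nondecreasing in $j$, and

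$$e^{-b_j}p(y_h|y_{<h})\le p_h^{(j)}(y)\le p_h^{(h-1)}(y)=p(y_h|y_{<h}).$$

Given $y\sim p$, draw independent integers $J_h$ with $\mathbb P(J_h\le j\mid y)=p_h^{(j)}(y)/p(y_h|y_{<h})$. The joint law of $(y,J)$ is

$$
\prod_h\big(p_h^{(J_h)}(y)-p_h^{(J_h-1)}(y)\big).
$$

Its $h$-th factor depends only on $J_h$ and $y_{h-J_h},\dots,y_h$.

Call $t$ a *cut* if $J_h\le h-t-1$ for all $h>t$. Let $\Gamma$ be the set of block endpoints that are cuts. It contains $0$ and $H$, and it divides the positions into segments. Fixing $\Gamma$ imposes a separate constraint on the variables $J_h$ of each segment: none of them reaches outside the segment, and each block endpoint interior to the segment is crossed by one of them. The segments are therefore independent given $\Gamma$.

A given full block $I=(t,u]$ is a segment with probability at least $e^{-2b}$. When it is, the conditional law of $y_I$ is proportional to $\prod_{h\in I}p_h^{(h-t-1)}(y)$. This product lies between $e^{-b}p_I$ and $p_I$, so the conditional law is at least $e^{-b}p_I$.

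Split $S$ into the contributions of the positions before, in, and after $I$. By (2), replacing the conditioning prefix by a fixed one changes each of the last two contributions by at most $2b$. So $S$ is within $4b$ of $S_I(y_I)$ plus a function of the tokens outside $I$. When $I$ is a segment, $\mathbb E[S|y_I,\Gamma]$ is therefore within $4b$ of $S_I(y_I)$ plus a constant. By (6), its variance given $\Gamma$ is at least $e^{-b}\rho_0$.

The variance of a function of independent variables is at least the sum of the variances of its conditional expectations given each variable. Hence

$$v\ge\mathbb E\,\mathrm{Var}(S|\Gamma)\ge Ne^{-3b}\rho_0.$$

Since also $1<8e^bv$, we obtain $N+1\le182e^{B+14b}v$. Now apply (5). ∎

Averaging Lemma 7 over prompts proves Theorem 2.

### 4.3 Policies with a finite window

Call $f$ *additive* if $f(y)=\sum_hf_h(y_{h-1},y_h)$, where $f_1$ depends only on $y_1$. Let $u_h(f)=\mathbb E_\nu\mathrm{Var}_\nu(f\mid y_{-h})$, where $y_{-h}$ denotes all tokens except $y_h$, and let $U(f)=\sum_hu_h(f)$. Variance estimates like the next one are known for inhomogeneous Markov chains (Sethuraman and Varadhan, 2005; Dolgopyat and Sarig, 2023). We prove the version that we need.

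**Lemma 8.** *If $P$ is $b$-regular and $f$ is additive, then $\frac12e^{-3b}U(f)\le\mathrm{Var}_P(f)\le3e^{4b}U(f)$.*

*Proof.* Given the odd tokens, the even tokens are independent and $f$ is a sum of functions of one even token each. The same holds with the parities exchanged. Thus $2\mathrm{Var}_P(f)\ge\sum_h\mathbb E_P\mathrm{Var}_P(f|y_{-h})$. The $h$-th term equals

$$\min_g\mathbb E_P\big(f_h+f_{h+1}-g(y_{h-1},y_{h+1})\big)^2,$$

with out-of-range indices omitted. The law of three consecutive tokens under $P$ is at least $e^{-3b}$ times their law under $\nu$. So this term is at least $e^{-3b}u_h(f)$, which proves the lower bound.

For the upper bound, write $f=\mathbb E_\nu f+\sum_hg_h$ with $g_h=\mathbb E_\nu[f|y_{\le h}]-\mathbb E_\nu[f|y_{<h}]$. Each $g_h$ depends only on $(y_{h-1},y_h)$. Jensen's inequality gives $\mathbb E_\nu g_h^2\le u_h(f)$, so $\mathrm{Var}_P(g_h)\le e^{2b}u_h(f)$.

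Let $\gamma=e^{-2b}$. Since $P_i(a|y_{i-1})\ge\gamma P(y_i=a)$, the kernel $P_i$ is a mixture of the marginal law of $y_i$, with weight $\gamma$, and another kernel that maps the marginal of $y_{i-1}$ to that of $y_i$. It therefore shrinks the $L^2(P)$ norm of mean-zero functions by a factor $1-\gamma$. For $j>h$, the correlation of $g_h$ and $g_j$ is then at most $(1-\gamma)^{j-h-1}$. Summing covariances gives $\mathrm{Var}_P(f)\le(1+2/\gamma)e^{2b}U(f)\le3e^{4b}U(f)$. ∎

In the rest of this subsection, $K$ denotes constants that depend only on $b$ and $\beta$. Define

$$\mathcal E_x(\pi)=\mathbb E_{y,y'\sim D(\cdot|x)}\big(\sigma(\beta\omega^\pi)-\sigma(\beta\omega^{\pi^\star})\big)^2.$$

The next lemma uses the fact that a fraction of at least order $H^{-1/2}$ of the comparisons are near ties, and that these comparisons are informative about every position.

**Lemma 9.** *If $D,\mu,\pi^\star,\pi$ are $b$-regular, then $u_h(\Delta_\pi)\le K\sqrt H\,\mathcal E_x(\pi)$ for every $h$.*

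*Proof.* Both $\Delta_\pi$ and $r=\log(\pi^\star/\mu)$ are additive, with terms in $[-2b,2b]$. Let $D^\circ$ be $D$ with its kernels at positions $h-1,\dots,h+2$ replaced by those of $\nu$. Then $D^\circ$ is $b$-regular and $D\ge e^{-4b}D^\circ$. Under $D^\circ$, the triple $(y_{h-1},y_h,y_{h+1})$ is distributed as under $\nu$ and is independent of the other tokens.

Let $r^\circ$ be $r$ without its terms at positions $h-1,\dots,h+2$. It does not depend on the triple, and $|r-r^\circ|\le8b$. Changing one token changes $r^\circ$ by at most $8b$, so Lemma 8 gives $\mathrm{Var}_{D^\circ}(r^\circ)\le KH$. By Chebyshev's inequality, at most $K\sqrt H$ disjoint unit intervals carry $3/4$ of the law of $r^\circ$.

Draw $y,y'$ independently from $D^\circ$, and let $F=\{|r^\circ(y)-r^\circ(y')|\le1\}$. Applying Cauchy–Schwarz to the masses of these intervals gives $\mathbb P(F)\ge1/(K\sqrt H)$.

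Obtain $\tilde y$ from $y$ by redrawing $y_h$ from $\nu_h$. Put

$$W=\Delta_\pi(y)-\Delta_\pi(y'),\qquad\tilde W=\Delta_\pi(\tilde y)-\Delta_\pi(y'),\qquad\zeta=W-\tilde W.$$

Then $|\zeta|\le8b$, $\mathbb E\zeta^2=2u_h(\Delta_\pi)$, and $\zeta$ is independent of $F$. One of $|W|$ and $|\tilde W|$ is at least $|\zeta|/2$, so

$$
\min(W^2,1)+\min(\tilde W^2,1)\ge\frac{\zeta^2}{4+64b^2}.
$$

The pairs $(W,\mathbf 1_F)$ and $(\tilde W,\mathbf 1_F)$ have the same law. Hence

$$\mathbb E[\min(W^2,1);F]\ge\frac{u_h(\Delta_\pi)}{K\sqrt H}.$$

Finally, $\omega^\pi=\omega^{\pi^\star}+W$, and $|\omega^{\pi^\star}|\le1+16b$ on $F$. So on $F$,

$$|\sigma(\beta\omega^\pi)-\sigma(\beta\omega^{\pi^\star})|\ge\beta\sigma'\big(\beta(2+16b)\big)\min(|W|,1).$$

Square this and take expectations. Passing from $D^\circ$ back to $D$ costs a factor $e^{8b}$. ∎

**Proof of Theorem 3.** Part (a) follows from Lemma 8, applied to $\Delta_\pi$ under $\pi^\star$ and under $D$.

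For part (b), $b$-regular policies have memory $2b$, and their token-level log-ratios are at most $2b$ in magnitude. Let $\mathcal E(\pi)=\mathbb E_x\mathcal E_x(\pi)$. Lemmas 7, 8 and 9 give, in turn,

$$
\mathrm{KL}(\pi^\star\|\pi)\le KV_{\pi^\star}(\pi)\le K\,\mathbb E_xU(\Delta_\pi)\le KH^{3/2}\mathcal E(\pi).
$$

The excess DPO loss is the average KL divergence between the true and predicted label laws. By Pinsker's inequality it is at least $2\mathcal E(\pi)$, which proves the first claim.

The Hellinger affinity of Bernoulli laws with means $a$ and $a'$ is at most $1-(a-a')^2/2$. Apply Markov's inequality to the square root of the likelihood ratio. This shows that a fixed $\pi$ has empirical loss at most that of $\pi^\star$ with probability at most $e^{-n\mathcal E(\pi)/2}$. By a union bound, $\mathcal E(\widehat\pi)\le2\log(|\Pi|/\delta)/n$ with probability at least $1-\delta$. ∎

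## 5 Lower Bounds

We now prove Theorem 4, starting with three tools.

**From pairs to instances.** Given $p$ and $q$, use one prompt, $\Pi=\{p,q\}$, $\pi^\star=\mu=D=p$, fair-coin labels and $\ell(z)=(z-1)^2$. The loss is proper, and the realizability, curvature and coverage conditions of ADM hold with $c=2$ and $C=1$. The excess loss of $q$ is $\epsilon=2v$, so $C\epsilon/c=v$. For parts (a) and (b), it suffices to make $k/v$ large.

**Ladders.** The following construction is modeled on the sequential test of Wald (1945). A *ladder* is a set of real numbers, called rungs, whose consecutive gaps lie in $[1,B]$. Each token moves $S_h$ one rung up or down. We choose the two probabilities under $p$ so that the increment $\xi$ has $\mathbb Ee^\xi=1$. Multiplying them by $e^\xi$ defines $q$. At an end rung the walk halts, and both policies emit padding. We also allow a *freeze* token, which has the same probability under $p$ and $q$ and halts the walk.

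Since $|\xi|\ge1$, each move has KL divergence $\mathbb E[e^\xi-1-\xi]\ge1/e$. It also has $\mathbb E(e^{\xi/2}-1)^2\ge2/13$, which gives $\mathbb Ee^{\xi/2}\le e^{-1/13}$. So $e^{S_h}$ is a martingale, and $e^{S_h/2+N_h/13}$ is a supermartingale, where $N_h$ counts the moves made. For a walk started at $a$, it follows that

$$
\mathbb P(\text{it ever reaches }t\text{ or above})\le e^{a-t},\qquad
\mathbb P(\text{it makes a }T\text{-th move, ending at }t\text{ or above})\le e^{(a-t)/2-T/13}. \tag{7}
$$

**Testing.** We use Assouad's method (see Tsybakov, 2009). Write $\mathsf h^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. Suppose there are $d$ equally likely prompts, and at each one the benchmark is either $p_0$ or $p_1$, with $\mathsf h^2(p_0,p_1)\ge\gamma$. Suppose the two laws of a sample at that prompt have KL divergence at most $d/(2n)$. Then every learner has expected error at least $\gamma/8$ for one of the $2^d$ benchmarks.

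Indeed, by Pinsker's inequality, changing the benchmark at one prompt changes the law of the data by at most $1/2$ in total variation. Any $q$ has $\mathrm{KL}(p_0\|q)+\mathrm{KL}(p_1\|q)\ge\mathsf h^2(p_0,q)+\mathsf h^2(p_1,q)\ge\gamma/2$. The error at that prompt, averaged over the two choices, is therefore at least $\gamma/8$.

**Proof of (a).** Let $\delta=e^{-\mathfrak R/4}$, $p=(1-\delta,\delta)$ and $q=(\delta,1-\delta)$. With $t=\log\frac{1-\delta}\delta\le\mathfrak R/4$, we have $k=(1-2\delta)t$ and $v=4\delta(1-\delta)t^2$. Thus $k/v\ge(1-2/e)e^{\mathfrak R/4}/\mathfrak R$, and $1-2/e>1/4$. ∎

**Proof of (b).** We give one construction for each term of $\kappa_0$.

*The exponential term.* Let $m=\lfloor\Lambda\rfloor-1$ and $t=m+B+\lceil\log(1/\alpha)\rceil$, so that $t\le\log\kappa_0$. Use the low rungs $-1,0,\dots,m$ and the high rungs $m+B,m+B+1,\dots,t$. Start at $0$. At each high rung below $t$, freeze with probability $\alpha$ and otherwise move.

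From every prefix, the remainder lies in $[-\Lambda,0]$ with probability at least $\alpha$. After halting it is zero, and at a high rung it is zero with probability at least $\alpha$. At a low rung it is always at least $-(m+1)\ge-\Lambda$, and by (7) it is positive with probability at most $1/e$. Coupling these events verifies Assumption 3.

If $S\ne-1$, the walk has reached $t$, is still running after $H$ moves, or has frozen. Since $H\ge13t$, (7) bounds each of the first two probabilities by $e^{-t}\le\alpha e^{-m-B}$. To freeze, the walk must first reach $m+B$, which has probability at most $e^{-m-B}$. By (7) it then takes $O(t)$ further steps in expectation, and each freezes it with probability at most $\alpha$. Hence

$$v\le(t+1)^2\,\mathbb P(S\ne-1)=O(t^3\alpha e^{-B-\Lambda}).$$

The first move gives $k\ge1/e$. Therefore $k/v=\Omega\big(e^{B+\Lambda}/(\alpha\log^3\kappa_0)\big)$.

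*The linear term.* Let $T=\lceil13\log(H/\alpha)\rceil$. The response begins with $N=\lfloor H/(2T)\rfloor$ independent stages of $T$ tokens. In each stage, the increment of $S$ follows the ladder $\{-1,0,1,\dots\}$ from $0$. By (7), it ends at $-1$ except with probability $\alpha/H$. The stages thus contribute at least $N/e$ to $k$, and at most $\alpha(T+1)^2$ to $v$.

A final phase uses $n_0=O(T^2)$ moves on the ladder $\mathbb Z$. The number of upward moves is binomial. Its law is unimodal with largest atom $O(n_0^{-1/2})$, so shifting it by $i$ changes it by $O(|i|n_0^{-1/2})$ in total variation. We can therefore choose $n_0$ so that, with probability at least $1/2$, two suitably coupled copies of the walk differ by any prescribed even integer in $[-2T,2T]$.

If $\alpha n_0>1/2$, the final phase always runs this walk. Otherwise, a token with the same law under $p$ and $q$ starts the walk with probability $4\alpha$, and at each step the walk freezes with probability $\alpha$. In both cases the phase is independent of the stages and has variance at most $4\alpha n_0^2$. The condition on $H$ leaves room for it, and the rest of the response is padding.

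We check Assumption 3. For two prefixes inside the final phase, the remainders have the same law in the first case. In the second case, each vanishes with probability at least $\alpha$. For two earlier prefixes, finish the current stage independently, which creates an integer offset in $[-2T,2T]$. Share the later stages and all start and freeze decisions. The final walks run to completion with probability at least $2\alpha$. Given this, they cancel the offset to within $1\le\Lambda$ with probability at least $1/2$.

This construction has $k/v=\Omega(H/(\alpha T^5))$. Since $B$ and $T$ are $O(\log\kappa_0)$, the better of the two constructions proves (b). ∎

**Proof of (c).** Let $p,q$ be given by the ladder $\{-m,\dots,m\}$, started at $0$. Take $D=\mu=p$ and the IPO loss with $\beta=1/(2m)$. For $\pi^\star\in\{p,q\}$, let $\mathbb P(\omega=1|y,y')=(1+\beta\omega^{\pi^\star})/2$. Assumption 1 holds with $c=2\beta^2$. Exchanging up and down swaps $p$ and $q$ and negates $S$, so $\mathrm{Var}_q(S)=v$ and $C=1$. All remainders lie in $[-2m,2m]$, which gives Assumption 3.

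By (7), $p(S\ne-m)\le e^{-m}+e^{m/2-H/13}\le2e^{-m}$, so $v\le8m^2e^{-m}$. When $\pi^\star=p$, the labels are fair coins. The KL divergence of the sample law under $q$ from that under $p$ is at most the corresponding $\chi^2$ divergence, which is $2\beta^2v\le4e^{-m}\le1/(2n)$. The first move gives $\mathsf h^2(p,q)\ge2/13$. Apply the testing bound with $d=1$. ∎

**Proof of (d).** Use $d$ prompts and tokens $\pm1$, with $D=\mu=\nu$ uniform. Let $\pi_\theta(y|x)\propto\exp(\theta_x\sum_hy_h)$ for $\theta\in\{1,1+t\}^d$, where $0<t\le1$. These policies are $4$-regular.

Here $\omega^{\pi_\theta}=\theta_xZ$, where $Z$ is a sum of $2H$ independent signs. Each value of $Z$ has probability at most $H^{-1/2}$. By Taylor's theorem and $\sigma'(z)\le e^{-|z|}$, the two sample laws at a prompt have KL divergence at most

$$
\tfrac12t^2\,\mathbb E\big[\beta^2Z^2e^{-\beta|Z|}\big]\le K_\beta\,t^2/\sqrt H
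$$

for some $K_\beta\ge1$. Choose $t^2=d\sqrt H/(2K_\beta n)$, which is at most $1/H$.

The two token laws have squared Hellinger distance $\Omega(t^2)$. Affinities multiply over tokens and $Ht^2\le1$, so the two response laws have $\mathsf h^2=\Omega(Ht^2)$. The testing bound gives error $\Omega(Ht^2)=\Omega_\beta(dH^{3/2}/n)$. ∎

## 6 Discussion

A guarantee for all approximate loss minimizers must be exponential in the range if the range is all that is known about the policy class. Theorem 1 locates this cost in the ability of a continuation to cancel the log-likelihood ratio of its prefix. When that ability is limited, the standard objectives have guarantees linear in the excess loss, with a multiplier at most linear in the response length.

We have not optimized the dependence on $b$ in Theorems 2 and 3, and we have not measured $\Lambda$ or $\alpha$ for trained models. With full attention, $\Lambda$ and $1/\alpha$ may be large. Finding regularizers that keep them small, and extending the $H^{3/2}$ rate of DPO beyond finite windows, remain open.

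## References

- A. Agarwal, C. Dann, T. V. Marinov. Design considerations in offline preference-based RL. ICML, 2025. arXiv:2502.06861.
- M. G. Azar et al. A general theoretical paradigm to understand learning from human preferences. AISTATS, 2024.
- F. Comets, R. Fernández, P. A. Ferrari. Processes with long memory: regenerative construction and perfect simulation. *Annals of Applied Probability*, 2002.
- D. Dolgopyat, O. Sarig. *Local Limit Theorems for Inhomogeneous Markov Chains*. Springer, 2023.
- D. J. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024.
- J. Hoffmann-Jørgensen. Sums of independent Banach space valued random variables. *Studia Mathematica*, 1974.
- A. Huang et al. Correcting the mythos of KL-regularization: direct alignment without overoptimization via chi-squared preference optimization. arXiv:2407.13399, 2024.
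- Z. Jia, A. Rakhlin, T. Xie. Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. arXiv:2502.10581, 2025.
- S. Kalikow. Random Markov processes and uniform martingales. *Israel Journal of Mathematics*, 1990.
- J. Kim, J. Yun, J. D. Lee, K.-S. Jun. Coverage improvement and fast convergence of on-policy preference learning. arXiv:2601.08421, 2026.
- R. Rafailov et al. Direct preference optimization: your language model is secretly a reward model. NeurIPS, 2023.
- X. Ren, T. Xie. When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531, 2026.
- S. Ross, G. Gordon, J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. AISTATS, 2011.
- S. Sethuraman, S. R. S. Varadhan. A martingale proof of Dobrushin's theorem for non-homogeneous Markov chains. *Electronic Journal of Probability*, 2005.
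- Y. Song et al. The importance of online data: understanding preference fine-tuning via coverage. arXiv:2406.01462, 2024.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- A. Wald. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*, 1945.
- J. Yun, J. Kim, J. Park, J. Kim, J. J. Ryu, J. Cho, K.-S. Jun. Beyond RLHF: a unified theoretical framework of alignment. arXiv:2506.01523, 2025.
- Q. Zhao, K. Ji, H. Zhao, T. Zhang, Q. Gu. Towards a sharp analysis of offline policy learning for $f$-divergence-regularized contextual bandits. arXiv:2502.06051, 2025.
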